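# Minimax Regret of Empirical Bayes Tests for Uniform Distributions over Every Convex Class of Priors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider empirical Bayes testing for uniform distributions under linear loss. Liang (2002) obtained a regret of order $n^{-1}$ when the marginal density is a polynomial whose degree has a known bound. We determine the minimax regret over every convex class of priors and for every sample size, up to absolute constants. This gives a necessary and sufficient condition for the rate $n^{-1}$, and the sharp dependence on degree and slope in polynomial classes. We also give one explicit test with regret $O(n^{-1})$ whenever the marginal density is, near the Bayes cutoff only, a polynomial of unknown degree with nonzero slope.

*Keywords:* Convex class of priors, empirical Bayes, Hellinger modulus, minimax regret, rate of convergence.

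## 1. Introduction

When a decision is taken many times, with parameters drawn independently from one unknown prior, the earlier observations carry information about that prior. The empirical Bayes method of Robbins (1956) uses them to imitate the Bayes rule. Its success after $n$ observations is measured by the regret, which is the excess of its risk over the minimum Bayes risk. Singh (1979) and Singh and Wei (1992) conjectured that for Lebesgue densities the regret cannot decrease faster than $n^{-1}$. Karunamuni (1996, 1999) asked for the optimal rates of empirical Bayes tests and studied minimax lower bounds.

Tests for the uniform family were given by Gupta and Hsiao (1983), Van Houwelingen (1987), Liang (1990) and Karunamuni (1999). Rules based on monotonicity of the marginal density lead to the rate $n^{-2/3}$, as in Van Houwelingen (1987) and, for a related multiple testing problem, Soloff, Xiang and Fithian (2024). Liang (2002) reached $n^{-1}$ for each prior whose marginal density has negative slope at the Bayes cutoff and is a polynomial on an interval extending beyond the whole null hypothesis. His test uses a bound on the degree and on the length of that interval. The constant in his upper bound depends on the prior, whereas his lower bound is a minimax bound. Each of these results concerns particular regularity conditions.

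A general theory exists for estimation. Over a convex model, the minimax risk for a linear functional is governed by a Hellinger modulus of continuity (Donoho and Liu, 1991), with absolute constants (Polyanskiy and Wu, 2019). Juditsky and Nemirovski (2018) treat functionals whose level sets are finite unions of convex sets. Moduli also govern the regret of a single binary choice in the models of Yata (2021) and Zhang and Amini (2026). These results do not give the regret of an empirical Bayes test. Such a test makes a choice at every point $x$, and the cost of misplacing the cutoff depends on the unknown prior. In particular, the priors under which a cutoff at $x$ is much too large do not form a convex set.

Our purpose is to show that a two-point modulus $\omega_{\mathcal G}$ nevertheless determines the minimax regret $\mathcal R_n(\mathcal G)$. For every convex class $\mathcal G$ of priors and every $n\ge1$,
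$$\tfrac1{16}\,\omega_{\mathcal G}(1/n)\le \mathcal R_n(\mathcal G)\le 500\,\omega_{\mathcal G}(1/n).$$
No smoothness, slope or compactness condition is imposed. The main new step is an inequality involving three priors, Lemma 3.2.

Section 2 describes the decision problem and defines the modulus. Section 3 proves the upper bound, in a form that covers an increasing sequence of classes with one test. It also gives an explicit test that attains the rate of Liang's Theorem 3.1 under weaker conditions. Section 4 contains the lower bound, the criterion for the rate $n^{-1}$, and the rates for particular classes. Section 5 extends the main result to exponential families. The longer proofs are in the Appendix.

## 2. The Decision Problem and a Modulus of the Bayes Risk

Let $\Theta$ have a prior distribution $G$ on $(0,\infty)$ with finite mean. Given $\Theta=\theta$, let $X$ be uniform on $(0,\theta)$. We test $\theta\le\theta_0$ against $\theta>\theta_0$. A wrong decision costs $|\theta-\theta_0|$ and a correct one costs nothing. By a change of scale we take $\theta_0=1$.

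The marginal density of $X$ is $f_G(x)=\int_{(x,\infty)}\theta^{-1}dG(\theta)$, with distribution function $F_G$. It is nonincreasing and $f_G(x)\le1/x$. Conversely, every nonincreasing right-continuous density $f$ on $(0,\infty)$ with bounded support arises from the prior $dG=-\theta\,df$.

A test $\delta$ rejects the null hypothesis with probability $\delta(x)$ when $X=x$. By Fubini's theorem its Bayes risk is
$$R(G,\delta)=\int_0^\infty\delta(x)H_G(x)\,dx+C_G, \tag{2.1}$$
where $C_G$ does not depend on $\delta$ and
$$H_G(x)=\int_{(x,\infty)}\frac{1-\theta}{\theta}\,dG(\theta)=(1-x)f_G(x)+F_G(x)-1. \tag{2.2}$$
Both $f_G$ and $H_G$ are affine in $G$. On $[1,\infty)$ we have $H_G\le0$, so rejection is optimal there under every prior. On $(0,1)$ the function $H_G$ is nonincreasing and $-1\le H_G\le f_G$, so that $\int_0^1|H_G|\le2$.

Put $a_G=\sup\{x\in(0,1):H_G(x)>0\}$, with $\sup\emptyset=0$. Then $\delta_G(x)=1\{x\ge a_G\}$ is a Bayes test. Using the cutoff $x$ in place of $a_G$ increases the risk by
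$$\rho_G(x)=\Big|\int_{a_G}^xH_G(t)\,dt\Big|.$$
Integrating separately on the two sides of $a_G$ gives
$$\int_0^1|H_G(x)|\,1\{\rho_G(x)<y\}\,dx\le2y,\qquad y>0. \tag{2.3}$$

For two priors define
$$D(G,G')=\int_0^1\min(|H_G|,|H_{G'}|)\,1\{H_GH_{G'}<0\}\,dx,\qquad h^2(G,G')=\int_0^\infty\big(\sqrt{f_G}-\sqrt{f_{G'}}\big)^2dx.$$
The quantity $D$ is the smallest total excess risk that a single test can have under the two priors. The *modulus* of a nonempty class $\mathcal G$ is
$$\omega_{\mathcal G}(v)=\sup\{D(G,G'):G,G'\in\mathcal G,\ h^2(G,G')\le v\}. \tag{2.4}$$

## 3. Empirical Bayes Testing

### 3.1. The framework

The past data $X_1,\dots,X_n$ are independent with density $f_G$, and independent of the present pair $(X,\Theta)$. An empirical Bayes test is a measurable function $\delta_n(x)=\delta_n(x;X_1,\dots,X_n)$ with values in $[0,1]$. Its error probability $e_G(x)$ is $E_G\delta_n(x)$ if $H_G(x)>0$, and $1-E_G\delta_n(x)$ otherwise. By (2.1) its regret is
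$$\operatorname{Reg}(G,\delta_n)=R(G,\delta_n)-R(G,\delta_G)=\int_0^\infty|H_G(x)|\,e_G(x)\,dx. \tag{3.1}$$
The minimax regret is $\mathcal R_n(\mathcal G)=\inf_{\delta_n}\sup_{G\in\mathcal G}\operatorname{Reg}(G,\delta_n)$. The tests below reject for all $x\ge1$, so we define them on $(0,1)$ only.

As in Van Houwelingen (1976), any such test can be made monotone without increasing its regret under any prior. Put $a=1-\int_0^1\delta_n(x)dx$. If $a\in\{0,1\}$ there is nothing to change. Otherwise
$$\int_0^1\big(\delta_n(x)-1\{x\ge a\}\big)H_G(x)\,dx=\int_0^1\big(\delta_n(x)-1\{x\ge a\}\big)\big(H_G(x)-H_G(a)\big)\,dx\ge0.$$

### 3.2. Construction of two empirical Bayes tests

**A test for convex classes.** We use the following theorem on testing convex hypotheses (Birgé, 1984; Le Cam, 1986, Section 16.4). Let $\mathcal A$ and $\mathcal B$ be nonempty finite sets of priors, and let $h(\mathcal A,\mathcal B)$ be the infimum of $h$ between their *convex hulls*. Then there is a statistic $\phi_{\mathcal A,\mathcal B}(X_1,\dots,X_n)\in[0,1]$ such that
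$$\max\Big\{\max_{G\in\mathcal A}E_G(1-\phi_{\mathcal A,\mathcal B}),\ \max_{G\in\mathcal B}E_G\phi_{\mathcal A,\mathcal B}\Big\}\le\exp\{-nh^2(\mathcal A,\mathcal B)/2\}. \tag{3.2}$$

Let $\mathcal G_0\subset\mathcal G_1\subset\cdots$ be nonempty convex classes, possibly all equal, and put
$$\varepsilon_n=\sup_{k\ge0}\omega_{\mathcal G_k}(2^{-k/2}/n). \tag{3.3}$$
Fix a number $\varepsilon>\varepsilon_n$ and a finite set $\mathcal F\subset\bigcup_k\mathcal G_k$. Put $\eta=180\varepsilon$. For $x\in(0,1)$ and integers $i\in\mathbb Z$, $k\ge0$, define the cells
$$\begin{aligned}
\mathcal A_{ik}(x)&=\{G\in\mathcal F\cap\mathcal G_k:\ 2^{i+k}\le-H_G(x)<2^{i+k+1},\ \ 4^k\eta\le\rho_G(x)<4^{k+1}\eta\},\\
\mathcal B_{ik}(x)&=\{G\in\mathcal F\cap\mathcal G_k:\ 2^{i+k}\le H_G(x)<2^{i+k+1},\ \ 4^k\eta\le\rho_G(x)<4^{k+1}\eta\}.
\end{aligned}$$
Priors in an $\mathcal A$-cell call for rejection at $x$, and priors in a $\mathcal B$-cell call for acceptance. We reject when some $\mathcal A$-cell defeats every $\mathcal B$-cell:
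$$\delta_n^{\mathcal F,\varepsilon}(x)=\max_{i,k}\ \min_{j,l}\ \phi_{\mathcal A_{ik}(x),\,\mathcal B_{jl}(x)}. \tag{3.4}$$
Only nonempty cells are used, with $\max\emptyset=0$ and $\min\emptyset=1$. This way of combining pairwise tests is taken from Goldenshluger, Juditsky and Nemirovski (2015). As $x$ varies, the two collections of cells take finitely many values, each on a Borel set. Hence (3.4) is jointly measurable.

The tests form a weak\* compact subset of $L^\infty((0,1)\times(0,\infty)^n)$. Take a cluster point of the net $\delta_n^{\mathcal F,\varepsilon}$ as $\mathcal F$ increases through the finite subsets of $\bigcup_k\mathcal G_k$ and $\varepsilon\downarrow\varepsilon_n$. Let $\delta_n^\circ$ be its monotone version.

**An explicit test.** The second test uses no information about the prior. With $P_j$ the Legendre polynomials, define for $m\ge1$
$$K_m(u)=\sum_{j=0}^m(2j+1)P_j(-1)P_j(2u-1)\,1\{0\le u\le1\}.$$
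Then $|K_m|\le4m^2$, and $\int_0^1K_m(u)p(u)du=p(0)$ for every polynomial $p$ of degree at most $m$. Put
$$H_{n,m}(x)=\frac1n\sum_{i=1}^n\Big[(1-x)\,mK_m\big(m(X_i-x)\big)-1\{X_i>x\}\Big],\qquad t_m=\frac{10m^4}{\sqrt n}.$$
For fixed $m$ this is an estimator of the type used by Liang (2002). We choose $m$ from the data, in the spirit of Lepskii (1990). Let $\hat m(x)$ be the *largest* $m$ with $|H_{n,m}(x)|>t_m$. Since $|H_{n,m}|\le5m^3$, only values $m<\sqrt n/2$ can qualify. Put $\chi_n(x)=1$ if $\hat m(x)$ exists and $H_{n,\hat m(x)}(x)<0$, and $\chi_n(x)=0$ otherwise.

For a preliminary cutoff, let $\hat a$ be the smallest maximizer over $\{0,1/n,\dots,1\}$ of
$$\Lambda_n(t)=\frac1n\sum_{i=1}^n\big[(1-X_i)1\{X_i\le t\}-\min(X_i,t)\big].$$
With $w_n=1/\log(n+1)$, define
$$\tilde\delta_n(x)=\begin{cases}\chi_n(x)&\text{if }|x-\hat a|\le w_n,\\ 1\{x\ge\hat a\}&\text{otherwise.}\end{cases} \tag{3.5}$$

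### 3.3. Regret bounds for $\delta_n^\circ$ and $\tilde\delta_n$

The analysis of $\delta_n^\circ$ rests on three lemmas, which are proved in the Appendix. The first limits the growth of the modulus.

**Lemma 3.1.** *If $\mathcal G$ is convex, then $\omega_{\mathcal G}(v)\le(2+5v/u)\,\omega_{\mathcal G}(u)$ for all $u>0$ and $v\ge0$.*

To apply (3.2) we must separate the convex hulls of the cells. The difficulty is that a mixture of priors with large $\rho_G(x)$ can have small $\rho_G(x)$. The next lemma asks only for a sign condition on such a mixture $G_2$. The cost is supplied by a third prior $G_3$, which need not be close to the other two.

**Lemma 3.2.** *Let $\mathcal G$ be convex, $G_1,G_2,G_3\in\mathcal G$ and $p,q>0$. Suppose that on an interval $J\subset(0,1)$*
$$H_{G_1}\ge q,\qquad H_{G_2}\le0,\qquad -p\le H_{G_3}\le0,$$
*or that these inequalities hold for the three functions $-H_{G_i}$. Then, with $\lambda=2p/(2p+q)$,*
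$$(1-\lambda)\int_J|H_{G_3}|\le\omega_{\mathcal G}\big(\lambda\,h^2(G_1,G_2)\big).$$

**Lemma 3.3.** *For every $x\in(0,1)$, any nonempty cells $\mathcal A_{ik}(x)$ and $\mathcal B_{jl}(x)$ satisfy*
$$n\,h^2\big(\mathcal A_{ik}(x),\mathcal B_{jl}(x)\big)\ge8\cdot2^{(k+l+|i-j|)/2}.$$

The separation grows fast enough for the errors of all the comparisons to be summed, however many cells there are. This gives the main theorem.

**Theorem 3.1.** *For any convex classes $\mathcal G_0\subset\mathcal G_1\subset\cdots$ and any $n\ge1$, the monotone test $\delta_n^\circ$ satisfies, simultaneously for all $m\ge0$,*
$$\sup_{G\in\mathcal G_m}\operatorname{Reg}(G,\delta_n^\circ)\le500\cdot4^m\varepsilon_n.$$
*In particular, if all the classes equal $\mathcal G$, its regret is at most $500\,\omega_{\mathcal G}(1/n)$ throughout $\mathcal G$.*

*Proof.* Consider first the test (3.4). If $G\in\mathcal A_{ik}(x)$, then
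$$1-\delta_n^{\mathcal F,\varepsilon}(x)\le\sum_{j,l}\big(1-\phi_{\mathcal A_{ik}(x),\mathcal B_{jl}(x)}\big).$$
If $G\in\mathcal B_{ik}(x)$, then $\delta_n^{\mathcal F,\varepsilon}(x)\le\sum_{j,l}\phi_{\mathcal A_{jl}(x),\mathcal B_{ik}(x)}$. There are $2d+1$ pairs $(j,l)$ with $l+|i-j|=d$. In both cases (3.2) and Lemma 3.3 therefore give
$$e_G(x)\le\sum_{d\ge0}(2d+1)\exp\big(-4\cdot2^{(k+d)/2}\big)\le2\exp\big(-4\cdot2^{k/2}\big). \tag{3.6}$$
The last step uses $2^{(k+d)/2}\ge2^{k/2}+2^{d/2}-1$ and $\sum_{d\ge0}(2d+1)\exp\{-4(2^{d/2}-1)\}<2$.

Let $G\in\mathcal F\cap\mathcal G_m$. If $H_G(x)\ne0$ and $\rho_G(x)\ge4^m\eta$, then $G$ lies in a cell with $k\ge m$. By (3.1), (2.3) and (3.6),
$$\operatorname{Reg}(G,\delta_n^{\mathcal F,\varepsilon})\le2\eta\Big[4^m+\sum_{k\ge0}2\cdot4^{k+1}\exp\big(-4\cdot2^{k/2}\big)\Big]\le360\,\varepsilon\,\big(4^m+\tfrac13\big)\le500\cdot4^m\varepsilon.$$
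The function $H_G(x)\prod_if_G(x_i)$ is integrable, so $\operatorname{Reg}(G,\cdot)$ is weak\* continuous. The bound thus passes to the cluster point, with $\varepsilon_n$ in place of $\varepsilon$, for every $G\in\mathcal G_m$. Making the test monotone does not increase its regret. $\square$

The next theorem, also proved in the Appendix, concerns a fixed prior.

**Theorem 3.2.** *Suppose that $0<a_G<1$ and that $f_G$ agrees with a nonconstant polynomial on some neighborhood of $a_G$. Let $\kappa\ge1$ be the least integer with $f_G^{(\kappa)}(a_G)\ne0$. Then*
$$\operatorname{Reg}(G,\tilde\delta_n)=O\big(n^{-(\kappa+1)/(2\kappa)}\big).$$
*In particular, the regret is $O(n^{-1})$ if $f_G'(a_G)\ne0$.*

Conditions [G1]–[G4] of Liang (2002) imply these hypotheses with $\kappa=1$. So the single test $\tilde\delta_n$ attains his rate on all his classes at once. It needs neither the degree nor the neighborhood, and the prior is unrestricted away from $a_G$.

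## 4. A Matching Lower Bound and the Optimal Rates

The lower bound is Le Cam's two-point argument. Versions of it for this problem appear in Karunamuni (1999) and Liang (2002).

**Lemma 4.1.** *For every class $\mathcal G$ and every $n\ge1$, $\mathcal R_n(\mathcal G)\ge\omega_{\mathcal G}(1/n)/16$.*

*Proof.* Let $G,G'\in\mathcal G$ with $h^2(G,G')\le1/n$. At each $x$ with $H_G(x)H_{G'}(x)<0$, any test satisfies
$$e_G(x)+e_{G'}(x)\ge\int\min\big(f_G^{\otimes n},f_{G'}^{\otimes n}\big)\ge\tfrac12\big(1-\tfrac12h^2(G,G')\big)^{2n}\ge\tfrac18.$$
By (3.1) the two regrets add up to at least $D(G,G')/8$. $\square$

Together with Theorem 3.1, this determines the minimax regret.

**Theorem 4.1.** *For every convex class $\mathcal G$ and every $n\ge1$,*
$$\tfrac1{16}\,\omega_{\mathcal G}(1/n)\le\mathcal R_n(\mathcal G)\le500\,\omega_{\mathcal G}(1/n).$$

We can now say exactly when the rate $n^{-1}$, or any other power of $n$, is attainable.

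**Corollary 4.1.** *(a) Let $\mathcal G$ be convex, and let $L\in[0,\infty]$ be the least constant such that $D\le Lh^2$ for all pairs of priors in $\mathcal G$. Then*
$$L/80\le\liminf_n\,n\mathcal R_n(\mathcal G)\le\sup_n\,n\mathcal R_n(\mathcal G)\le500L.$$
*Thus $\mathcal R_n(\mathcal G)=O(n^{-1})$ if and only if $L<\infty$. Moreover, $\mathcal R_n(\mathcal G)=o(n^{-1})$ only if $\mathcal R_n(\mathcal G)=0$ for all $n$.*

*(b) Let $\mathcal C_1\subset\mathcal C_2\subset\cdots$ be convex and let $\gamma>0$. There is one sequence of tests whose maximum regret over each $\mathcal C_m$ is $O(n^{-\gamma})$ if and only if, for each $m$, there is $L_m<\infty$ such that $D\le L_mh^{2\gamma}$ on $\mathcal C_m$.*

*Proof.* (a) We have $\omega_{\mathcal G}(1/n)\le L/n$. For any pair of priors, Lemma 3.1 gives $\omega_{\mathcal G}(1/n)\ge D/(2+5nh^2)$. Hence $\liminf n\omega_{\mathcal G}(1/n)\ge L/5$. Now apply Theorem 4.1.

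(b) If such tests exist, Lemma 4.1 gives $\omega_{\mathcal C_m}(1/n)=O(n^{-\gamma})$. The modulus is nondecreasing and at most $2$, so $\omega_{\mathcal C_m}(v)\le L_mv^\gamma$ for some $L_m$ and all $v$.

Conversely, we may assume $1\le L_1\le L_2\le\cdots$. Let $m(k)$ be the largest $m\le k+1$ with $L_m\le2^{\gamma k/2}L_1$, and put $\mathcal G_k=\mathcal C_{m(k)}$. Then $m(k)$ is nondecreasing and tends to infinity, and (3.3) gives $\varepsilon_n\le L_1n^{-\gamma}$. Apply Theorem 3.1. $\square$

Finally we evaluate the modulus for some concrete classes. For an odd integer $\kappa\ge1$ and $0\le B\le2^{-\kappa}$, let $\mathcal M(\kappa,B)$ consist of the priors with
$$H_G(\tfrac14)\ge0\ge H_G(\tfrac34),\qquad f_G(x)-f_G(y)\ge B(y-x)^\kappa\quad\text{for }\tfrac14\le x<y\le\tfrac34.$$
Let $\mathcal P(r,B)$ consist of the $G\in\mathcal M(1,B)$ for which $f_G$ is a polynomial of degree at most $r$ on $(0,1)$. Let $\mathcal S(\beta,Q,\kappa,B)$ consist of the $G\in\mathcal M(\kappa,B)$ for which $f_G$ has Hölder norm of order $\beta>0$ at most $Q$ on $[\frac18,\frac78]$. All these classes are convex.

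**Theorem 4.2.** *(a) For all $n\ge4$, $r\ge1$ and $0\le B\le\frac12$, up to absolute constant factors,*
$$\mathcal R_n\big(\mathcal P(r,B)\big)\asymp\min\Big\{\frac r{nB},\ \frac1{(n^2B)^{1/3}},\ \frac1{\sqrt n}\Big\}.$$

*(b) Fix $\beta$, $\kappa$, $B>0$ and a sufficiently large $Q$, and put $\sigma=\max(\beta,\kappa)$. As $n\to\infty$,*
$$\mathcal R_n\big(\mathcal S(\beta,Q,\kappa,B)\big)\asymp n^{-\frac{\kappa+1}{\kappa}\cdot\frac{\sigma}{2\sigma+1}}.$$

The proof is in the Appendix. Part (a) gives a uniform version of Liang's rate, with the sharp factor $r/B$. It also shows that the polynomial assumption stops helping once $r$ exceeds $(nB^2)^{1/3}$. Part (b) is included as an illustration. Its exponents are familiar from classification under a margin condition (Tsybakov, 2004; Audibert and Tsybakov, 2007), and for $\kappa=1\le\beta$ it gives the usual kernel rate $n^{-2\beta/(2\beta+1)}$.

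## 5. Concluding Remarks

Theorem 4.1 answers Karunamuni's question on optimal rates for every convex class of priors: up to an absolute factor, the problem is as hard as its hardest pair of priors. Corollary 4.1(a) establishes a minimax form of Singh's conjecture for these testing problems and identifies the classes on which $n^{-1}$ is attained.

The proofs of Theorems 3.1 and 4.1 use only the representation (2.1), the affine dependence of $f_G$ and $H_G$ on $G$, and the fact that $H_G$ is integrable and nonincreasing on $(0,1)$. They therefore extend to any exponential family with densities $c(\theta)e^{\theta x}$ with respect to a $\sigma$-finite measure, and priors with $\int|\theta|dG<\infty$. To see this, let $\xi$ be the quantile function of $X$ under $\theta_0$, and put
$$H_G(u)=\int(\theta_0-\theta)\frac{c(\theta)}{c(\theta_0)}e^{(\theta-\theta_0)\xi(u)}\,dG(\theta),\qquad0<u<1.$$
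The integrand is nonincreasing in $u$ for every $\theta$, and $\int_0^1|H_G|\le\int|\theta-\theta_0|dG$. Also $R(G,\delta)=\int_0^1\delta(\xi(u))H_G(u)du+C_G$. A rule in $u$ becomes a rule in $x$ with the same risk on averaging over $\{u:\xi(u)=x\}$. So both theorems hold, with the same constants and with the value $\infty$ allowed, for families such as the normal, exponential and Poisson in their natural parameters.

The results have limits. Convexity cannot simply be omitted from Theorem 4.1, since a class of two priors with $D>0$ and $h^2>1/n$ has $\omega_{\mathcal G}(1/n)=0$ and positive minimax regret. The constants $1/16$ and $500$ are not claimed to be sharp. The test $\delta_n^\circ$ depends on the classes and is obtained by compactness, and we give no efficient algorithm for it. The test $\tilde\delta_n$ is easy to compute, but the constant in Theorem 3.2 depends on the prior.

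## 6. Appendix

**Proof of Lemma 3.1**

Let $G_0,G_1\in\mathcal G$ with $h^2(G_0,G_1)\le v$. Put $G_s=(1-s)G_0+sG_1$, and write $f_s$, $H_s$ for the corresponding functions.

For $0<\alpha<\pi/2$ let $g_\alpha=(f_0\cos^2\alpha+f_1\sin^2\alpha)^{1/2}$. By the Cauchy–Schwarz inequality, $(\sqrt{f_0}+\sqrt{f_1})\sin\alpha\cos\alpha\le g_\alpha$. Hence $|\partial g_\alpha/\partial\alpha|\le|\sqrt{f_1}-\sqrt{f_0}|$, and
$$h\big(G_{\sin^2\alpha},G_{\sin^2\alpha'}\big)\le|\alpha-\alpha'|\sqrt v,\qquad 0\le\alpha,\alpha'\le\pi/2.$$
Let $N=\lfloor\frac\pi2\sqrt{v/u}\rfloor+1$ and $s_j=\sin^2(\pi j/(4N))$ for $0\le j\le2N$. Then
$$h^2(G_{s_{j-1}},G_{s_{j+1}})\le u,\qquad N^2\le2+5v/u. \tag{A.1}$$

On the set $E=\{x\in(0,1):H_0(x)H_1(x)<0\}$ put $z=H_0/(H_0-H_1)\in(0,1)$, so that $H_s=(H_1-H_0)(s-z)$. Off $E$, no two of the $H_s$ have opposite signs. Therefore, for $0\le s<s'\le1$,
$$D(G_s,G_{s'})=\int_E|H_1-H_0|\,\big[\min(z-s,\,s'-z)\big]_+\,dx. \tag{A.2}$$

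Let $d_j=\min(s_j-s_{j-1},s_{j+1}-s_j)$. The gaps $s_j-s_{j-1}$ increase for $j\le N$, and $s_{2N-j}=1-s_j$. It follows that $\min(s_j,1-s_j)\le\min(j,2N-j)\,d_j$.

Since $s_N=\frac12$, the function $\min(z,1-z)$ equals its piecewise linear interpolant at the nodes $s_j$. The piecewise linear function that is $1$ at $s_j$ and $0$ at the other nodes is at most $[\min(z-s_{j-1},s_{j+1}-z)]_+/d_j$. Hence
$$\min(z,1-z)\le\sum_{j=1}^{2N-1}\min(j,2N-j)\,\big[\min(z-s_{j-1},\,s_{j+1}-z)\big]_+.$$
The coefficients add up to $N^2$. By (A.2) and (A.1), $D(G_0,G_1)\le N^2\omega_{\mathcal G}(u)\le(2+5v/u)\,\omega_{\mathcal G}(u)$. $\square$

**Proof of Lemma 3.2**

The priors $U=(1-\lambda)G_3+\lambda G_1$ and $V=(1-\lambda)G_3+\lambda G_2$ belong to $\mathcal G$. By joint convexity of the squared Hellinger distance, $h^2(U,V)\le\lambda h^2(G_1,G_2)$. Since $\lambda q=2(1-\lambda)p$, we have on $J$
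$$H_U\ge\lambda q-(1-\lambda)p=(1-\lambda)p\ge(1-\lambda)|H_{G_3}|,\qquad H_V\le-(1-\lambda)|H_{G_3}|.$$
Thus $D(U,V)\ge(1-\lambda)\int_J|H_{G_3}|$. The argument is the same when all signs are reversed. $\square$

**Proof of Lemma 3.3**

Put $s=k+l+|i-j|$ and $m=\max(k,l)$. The convex hulls of both cells lie in $\mathcal G_m$.

Suppose first that $j\ge i$. Take any $G_1$ in the convex hull of $\mathcal B_{jl}(x)$ and any $G_2$ in the convex hull of $\mathcal A_{ik}(x)$. Let $G_3$ be a member of $\mathcal A_{ik}(x)$ with the *largest* cutoff, and put $J=(a_{G_3},x)$.

Every member of $\mathcal A_{ik}(x)$ has $H_G\le0$ on $J$, so $H_{G_2}\le0$ there. By monotonicity, the other hypotheses of Lemma 3.2 hold with $p=2^{i+k+1}$ and $q=2^{j+l}$. Put
$$\rho=\int_J|H_{G_3}|=\rho_{G_3}(x)\ge180\cdot4^k\varepsilon,\qquad t=\frac{1-\lambda}\lambda=\frac q{2p}=4^{-k}\,2^{s-2}.$$
Lemma 3.2, followed by Lemma 3.1 with $u=2^{-m/2}/n$, gives
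$$(1-\lambda)\rho\le\big(2+5\cdot2^{m/2}\,n\lambda\,h^2(G_1,G_2)\big)\,\varepsilon. \tag{A.3}$$
Since $1-\lambda=t/(1+t)\ge\frac12\min(1,t)$, the left side is at least $90\varepsilon\min(4^k,2^{s-2})\ge20\varepsilon$. So the term $2\varepsilon$ is at most one tenth of the left side, and (A.3) yields
$$5\cdot2^{m/2}\,n\,h^2(G_1,G_2)\ge\frac9{10}\cdot\frac{t\rho}\varepsilon\ge40\cdot2^s.$$
As $m\le s$, we obtain $nh^2(G_1,G_2)\ge8\cdot2^{s/2}$.

If $i>j$, take $G_1$ in the hull of $\mathcal A_{ik}(x)$ and $G_2$ in the hull of $\mathcal B_{jl}(x)$. Let $G_3\in\mathcal B_{jl}(x)$ have the smallest cutoff, and put $J=(x,a_{G_3})$, $p=2^{j+l+1}$, $q=2^{i+k}$. Lemma 3.2 applies with reversed signs, and the computation is the same with $(i,k)$ and $(j,l)$ interchanged. $\square$

**Proof of Theorem 3.2**

Write $a=a_G$. In this proof $c$ and $C$ are positive constants depending on $G$. Near $a$ the function $H_G$ is continuous, with $H_G(a)=0$ and $H_G'(x)=(1-x)f_G'(x)$. Together with monotonicity, this gives $|H_G(x)|\ge c|x-a|^\kappa$ on all of $(0,1)$. Consequently
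$$\rho_G(x)\ge c|x-a|^{\kappa+1},\qquad\int_0^1|H_G|\,1\{|H_G|<y\}\,dx\le Cy^{1+1/\kappa}. \tag{A.4}$$
Choose $\zeta>0$ so that $f_G$ is a polynomial on $(a-3\zeta,a+3\zeta)\subset(0,1)$. Let $m_0$ be an integer exceeding both its degree and $1/\zeta$.

By (2.2), $E_G\Lambda_n(t)=\int_0^tH_G$, and the summands of $\Lambda_n(t)$ lie in $[-1,1]$. Let $\Omega_n$ be the event that $|\Lambda_n-E_G\Lambda_n|\le n^{-1/3}$ at every grid point. Hoeffding's inequality gives
$$P_G(\Omega_n^c)\le2(n+1)\exp(-n^{1/3}/2).$$
On $\Omega_n$, comparing $\hat a$ with the first grid point to the right of $a$ gives $\rho_G(\hat a)\le2n^{-1/3}+n^{-1}$. By (A.4), for large $n$ this implies $|\hat a-a|<w_n\le\zeta/2$. So on $\Omega_n$ the test $\tilde\delta_n$ can err at $x$ only if $|x-a|\le\zeta$ and $\chi_n$ errs at $x$.

Fix $x$ with $|x-a|\le\zeta$. For every $j\ge m_0$, the reproducing property of $K_j$ gives $E_GH_{n,j}(x)=H_G(x)$. The summands are bounded in absolute value by $5j^3$, so by Hoeffding's inequality
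$$P_G\{|H_{n,j}(x)-H_G(x)|\ge t_j\}\le2e^{-2j^2}.$$
Suppose that $|H_G(x)|\ge2t_m$ for some $m\ge m_0$, and that $|H_{n,j}(x)-H_G(x)|<t_j$ for all $j\ge m$. Then $|H_{n,m}(x)|>t_m$, so $\hat m=\hat m(x)$ exists and $\hat m\ge m$. Moreover,
$$|H_{n,\hat m}(x)|>t_{\hat m}>|H_{n,\hat m}(x)-H_G(x)|,$$
so $H_{n,\hat m}(x)$ has the sign of $H_G(x)$. Hence, when $|H_G(x)|\ge2t_m$, the rule $\chi_n$ errs at $x$ with probability at most $\sum_{j\ge m}2e^{-2j^2}\le3e^{-2m^2}$.

Split the integral (3.1) according to the sets $\{|H_G|<2t_{m_0}\}$ and $\{2t_m\le|H_G|<2t_{m+1}\}$, $m\ge m_0$. By (A.4),
$$\operatorname{Reg}(G,\tilde\delta_n)\le2P_G(\Omega_n^c)+Ct_{m_0}^{1+1/\kappa}+C\sum_{m\ge m_0}t_{m+1}^{1+1/\kappa}e^{-2m^2}=O\big(n^{-(\kappa+1)/(2\kappa)}\big).\qquad\square$$

**Proof of Theorem 4.2: upper bounds**

By Theorem 4.1 it suffices to bound the modulus at $v=1/n$. In part (a), where $\kappa=1$, all constants in this proof and the next are absolute. In part (b) they may depend on the parameters of the class.

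Take $G,G'$ in the class with $h^2(G,G')\le v$ and $D=D(G,G')>0$. By monotonicity, the set where $H_GH_{G'}<0$ is an interval $J\subset[\frac14,\frac34]$. We may assume that $H_G>0>H_{G'}$ on $J$. Let $\ell$ be its length, and put $\Delta=H_G-H_{G'}$, $g=f_G-f_{G'}$ and $M=\sup_J\Delta$.

For $\frac14\le x<y\le\frac34$, formula (2.2) gives $H_G(x)-H_G(y)\ge\frac14B(y-x)^\kappa$, and likewise for $G'$. Every point of $J$ is at distance at least $\ell/2$ from one of its endpoints. Hence
$$\Delta\ge\tfrac14B(\ell/2)^\kappa\quad\text{on }J. \tag{A.5}$$
Both densities are at most $8$ on $[\frac18,\frac78]$, so $\int_{1/8}^{7/8}g^2\le32v$. Also $|F_G-F_{G'}|\le\sqrt v$, so $|\Delta|\le|g|+\sqrt v$ and $\int_J\Delta^2\le Cv$. Combining this with $D\le\int_J\Delta$ and (A.5), we get
$$D\le C\sqrt{v\ell},\qquad B^2\ell^{2\kappa+1}\le Cv,\qquad D\le M\ell\le CM(M/B)^{1/\kappa}. \tag{A.6}$$

(a) The first two inequalities and $\ell\le1$ give $D\le C\min\{\sqrt v,(v^2/B)^{1/3}\}$. The orthonormal Legendre polynomials of $[\frac18,\frac78]$ are bounded on $[\frac14,\frac34]$ by an absolute constant (Szegő, 1975, Theorem 7.3.3). Expanding $g$ in them and using the Cauchy–Schwarz inequality gives $M\le C\sqrt{rv}$. The third inequality then gives $D\le Crv/B$.

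(b) The first two inequalities give $D\le Cv^{(\kappa+1)/(2\kappa+1)}$. Smoothing $g$ with the kernel $K_{\lceil\beta\rceil}$ at a bandwidth $b\le\frac18$ shows that $|g|\le C(b^\beta+\sqrt{v/b})$ on $[\frac14,\frac34]$. Taking $b=\frac18v^{1/(2\beta+1)}$ gives $M\le Cv^{\beta/(2\beta+1)}$, and hence $D\le Cv^{\frac{\kappa+1}\kappa\cdot\frac\beta{2\beta+1}}$. The smaller of the two bounds is the stated one. $\square$

**Proof of Theorem 4.2: lower bounds**

Let $B>0$, and put $A=2^\kappa B\le1$ and $\mu=A\int_0^{1/2}y^\kappa dy\le\frac18$. Define
$$f_0(x)=1-\mu-A(x-\tfrac12)^\kappa\ \text{ on }(0,1),\qquad f_0=\mu\ \text{ on }[1,2),\qquad f_0=0\ \text{ on }[2,\infty).$$
This is a nonincreasing density, and $f_0\ge\frac38$ on $(0,1)$. Let $G_0$ be its prior. By (2.2), $H_{G_0}(\frac12)=0$ and $H_{G_0}'=(1-x)f_0'$ on $(0,1)$. Therefore
$$\tfrac14A|y|^\kappa\le|H_{G_0}(\tfrac12+y)|\le A|y|^\kappa,\qquad|y|\le\tfrac14. \tag{A.7}$$

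Let $0<b\le1$ satisfy $nB^2b^{2\kappa+1}\ge1$. Suppose that $\psi$ is a smooth function on $(0,1)$ with $\int_0^1\psi=0$ and $|\psi|\le1$. Suppose also that, for constants $C_0$ and $0<c_0\le\frac14$,
$$\int_0^1\psi^2\le C_0b,\qquad|\psi'(x)|\le C_0b^{-\kappa}|x-\tfrac12|^{\kappa-1},\qquad\Psi\ge c_0\ \text{ on }[\tfrac12,\tfrac12+c_0b], \tag{A.8}$$
where $\Psi(x)=(1-x)\psi(x)-\int_x^1\psi$.

Let $f_1=f_0+\tau\psi$ on $(0,1)$ and $f_1=f_0$ elsewhere, with $\tau=c_1(nb)^{-1/2}\le c_1Bb^\kappa$. Choose $c_1>0$ small, depending only on $c_0$, $C_0$ and $\kappa$. Then $f_1'\le f_0'/2$ and $f_1\ge\frac14$ on $(0,1)$. So $f_1$ is the marginal density of a prior $G_1$, and $H_{G_1}=H_{G_0}+\tau\Psi$ on $(0,1)$.

Both priors lie in $\mathcal M(\kappa,B)$. The sign conditions follow from (A.7) and $|\Psi|\le2$. The decrease condition follows from $y^\kappa-x^\kappa\ge2^{1-\kappa}(y-x)^\kappa$, which holds for $x<y$ and odd $\kappa$. Also $h^2(G_0,G_1)\le3C_0\tau^2b\le1/n$.

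Put $\ell=(c_0\tau/(2A))^{1/\kappa}$, which is at most $c_0b$ when $c_1$ is small. On $(\frac12,\frac12+\ell)$ we have $H_{G_1}\ge c_0\tau/2\ge-H_{G_0}>0$. By (A.7),
$$D(G_0,G_1)\ge\frac{A\ell^{\kappa+1}}{4(\kappa+1)}\ge c\,B^{-1/\kappa}(nb)^{-(\kappa+1)/(2\kappa)}. \tag{A.9}$$
By Lemma 4.1, it remains to choose $b$ and $\psi$ so that both priors belong to the class in question.

(a) Suppose first that $nB^2\ge1$. Let $d=\min(r,\lfloor(nB^2)^{1/3}\rfloor)$ and $b=1/d$. We need a polynomial $\psi$ of degree at most $d$ satisfying (A.8) with absolute constants.

If $d<100$, take $\psi(x)=\frac12-x$, for which $\Psi(x)=(1-x)^2/2$.

If $d\ge100$, let $N\ge49$ be the largest odd integer not exceeding $d/2$, and put
$$W(y)=\Big(\frac{\sin(N\arcsin y)}{Ny}\Big)^2,\qquad\psi(x)=W(x-\tfrac12)-\int_{-1/2}^{1/2}W.$$
Here $W$ is a polynomial of degree $2N-2$, with $W(0)=1$ and $0\le W\le\min\{1,(Ny)^{-2}\}$ on $[-1,1]$. Thus $\int_0^1\psi^2\le\int_{-1/2}^{1/2}W\le4/N$. Bernstein's inequality for polynomials gives $|W'|\le3N$ on $[-\frac12,\frac12]$, so $W\ge\frac12$ on $[0,1/(6N)]$. Adding a constant to $\psi$ does not change $\Psi$. Hence $\Psi\ge\frac16-\frac4{49}\ge\frac1{12}$ on $[\frac12,\frac12+\frac1{6N}]$, and (A.8) holds.

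In both cases $G_0,G_1\in\mathcal P(r,B)$, and (A.9) gives
$$D(G_0,G_1)\ge\frac{cd}{nB}\ge\frac c2\min\Big\{\frac r{nB},\ \frac1{(n^2B)^{1/3}}\Big\}.$$
If $nB^2<1$, including the case $B=0$, then $\mathcal P(r,B)\supset\mathcal P(r,n^{-1/2})$. Since $n^{-1/2}\le\frac12$, the case just treated gives the lower bound $cn^{-1/2}$.

(b) Let $\varphi$ be an even $C^\infty$ function supported in $[-\frac14,\frac14]$ and equal to $1$ near $0$, with $|\varphi|\le1$ and $\int\varphi=0$. For large $n$ take
$$b=B^{-2/(2\kappa+1)}n^{-1/(2\sigma+1)}\le1,\qquad\psi(x)=\varphi\big((x-\tfrac12)/b\big).$$
Then $nB^2b^{2\kappa+1}\ge1$ because $\sigma\ge\kappa$. Condition (A.8) holds because $\varphi'$ vanishes near $0$, and $\Psi=\frac12$ on the interval around $\frac12$ where $\psi=1$. Since $\tau\le c_1b^\sigma\le c_1b^\beta$, the Hölder norms of $f_0$ and $f_1$ on $[\frac18,\frac78]$ are bounded uniformly in $n$. So both priors lie in $\mathcal S(\beta,Q,\kappa,B)$ when $Q$ is large enough, and (A.9) gives the stated rate. $\square$
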